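# The Classical and Quantum Query Complexity of Matrix Games in All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of $A\in\mathbb R^{n\times d}$ must be read to solve a matrix game with bounded payoffs. Earlier sublinear algorithms under this promise confine one player to the $\ell_1$ ball. We treat every pair of symmetric norms. We give an explicit formula for the classical query complexity, and another for the quantum query complexity when $n=\Theta(d)$. The upper and lower bounds match up to factors $\operatorname{poly}(\log(n+d)/\epsilon)$ and a polylogarithmic change in the accuracy $\epsilon$. For every pair of norms, sparse random matrices are the hardest inputs.

For $n\times n$ games in $\ell_q$ and $\ell_r$ with $r\le q$, the classical and quantum exponents are $1+\gamma$ and $1+\gamma/2$, where $\gamma=\min\{1,\max\{2,q\}(1-1/r)\}$. Hence a sublinear classical algorithm exists exactly when $1/q+1/r>1$. Quantumly, $\tilde O(n^{3/2}\operatorname{poly}(1/\epsilon))$ queries suffice in all symmetric norms.

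## 1 Introduction

**Motivations.** Linear programming, classification and regression can all be written as matrix games
$$
\max_{x\in\mathcal X}\min_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=y^\top Ax+b^\top x+c^\top y,\qquad A\in\mathbb R^{n\times d}. \tag{1}
$$
Some of these games can be solved after reading a vanishing fraction of $A$. About $(n+d)/\epsilon^2$ entries suffice for $\ell_1$-$\ell_1$ games (Grigoriadis and Khachiyan 1995) and for $\ell_2$-$\ell_1$ games (Clarkson, Hazan and Woodruff 2012). Li, Wang, Chakrabarti and Wu (2021) raised the problem of general norms. They gave classical and quantum algorithms for $\ell_q$-$\ell_1$ games with $1<q\le2$, and asked about $q>2$.

In all these results one player is measured in $\ell_1$. Boundedness of the payoff is then a separate condition on each row of $A$, and the sampling arguments rely on this. For other norms the condition couples the rows, and it may hold only because of cancellations between entries. This leaves the general question: *given the two norms, how much of the matrix has to be read?*

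**Contributions.** We answer this question for *symmetric* norms, those invariant under permutations and sign changes of coordinates. They include all $\ell_q$, Orlicz, Lorentz and top-$K$ norms.

Fix symmetric norms $X$ on $\mathbb R^d$ and $Y$ on $\mathbb R^n$, with unit balls $\mathbb B_X,\mathbb B_Y$, and let $N=n+d$. The compact convex sets $\mathcal X\subseteq\mathbb B_X$ and $\mathcal Y\subseteq\mathbb B_Y$ are known. So are $b$ and $c$, which have dual norm at most 1. The only promise on $A$ is
$$
\|A\|:=\max_{x\in\mathbb B_X,\;y\in\mathbb B_Y}y^\top Ax\le1 .
$$
For $\ell_q$-$\ell_1$ games this is the normalization of Li et al. To *solve the game to accuracy $\epsilon$* is to output, with probability at least $2/3$, its value within $\epsilon$ and a pair $(\bar x,\bar y)\in\mathcal X\times\mathcal Y$ with $\max_x f(x,\bar y)-\min_y f(\bar x,y)\le\epsilon$.

**Input model:** A query $(i,j)$ returns $A_{ij}$.

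**Quantum input model:** A query applies $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$.

The answer depends only on the norms of $0/1$ vectors. Let $\phi(u)$ and $\psi(u)$ be the $X$-norm and $Y$-norm of such a vector with $u$ ones. Put $\phi^*(u)=u/\phi(u)$ and $\psi^*(u)=u/\psi(u)$.

A *type* is a triple $(l,k,g)$ of powers of two with $l\le n$, $k\le d$ and $1\le g\le\min\{l,k\}$. It stands for a random $l\times k$ matrix of zeros and ones with density $1/g$. Define
$$
\sigma=\frac{\phi^*(k)\psi^*(l)}{g},\qquad \nu=\max\{\nu_1,\nu_2\},\qquad \kappa=\frac{\sigma}{\nu},
$$
where, with $u$ ranging over integers,
$$
\nu_1=\max_{1\le u\le l}\frac{\phi^*(k\min\{1,u/g\})\max\{1,\sqrt{u/g}\}}{\psi(u)},\qquad
\nu_2=\max_{1\le u\le k}\frac{\psi^*(l\min\{1,u/g\})\max\{1,\sqrt{u/g}\}}{\phi(u)} .
$$
Here $\sigma$ is the norm of the mean of the random matrix and $\nu$ measures its fluctuations, so $\kappa$ is a signal-to-noise ratio. For $0<\eta\le1$, maximize over types to get
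$$
R_\eta=\max_{\kappa\ge\eta}\big\{Ng+(l+k)g\kappa^2\big\},\qquad
Q_\eta=\max_{\kappa\ge\eta}\big\{\sqrt{N(l+k)g}+(l+k)\kappa\sqrt g\big\}.
$$
The type $(1,1,1)$ has $\kappa=1$, so both are well defined.

**Theorem 1 (Main Theorem).** *There is $\Lambda=\operatorname{polylog}N$, independent of the norms, such that for all symmetric norms $X,Y$ and all $\eta\in(0,1]$:*

- *Every game (1) can be solved to accuracy $\Lambda\eta$ with $\tilde O(\eta^{-7}R_\eta)$ classical queries (Theorem 2), or with $\tilde O(\eta^{-6}Q_\eta)$ quantum queries (Theorem 3).*
- *Accuracy $\eta/\Lambda$ requires $\Omega(R_\eta)$ classical queries and $\Omega\big(Q_\eta\sqrt{\min\{n,d\}/N}\big)$ quantum queries in the worst case (Theorem 4).*

For $\ell_q$-$\ell_r$ games we evaluate the formulas, and both bounds are tight for all $n$ and $d$ (Corollary 2). The table gives examples for $n=d$ and inverse polylogarithmic accuracy, omitting logarithms.

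| Norms | Classical | Quantum |
|---|---|---|
| $\ell_q$-$\ell_1$, any fixed $q<\infty$ | $n$ | $n$ |
| $\ell_2$-$\ell_{4/3}$ | $n^{3/2}$ | $n^{5/4}$ |
| $\ell_3$-$\ell_{4/3}$ | $n^{7/4}$ | $n^{11/8}$ |
| $\ell_2$-$\ell_2$, $\ell_\infty$-$\ell_1$, $\ell_\infty$-$\ell_\infty$ | $n^2$ | $n^{3/2}$ |

The theorem counts queries, and the powers of $\eta$ are not optimized. Remark 1 discusses running time. The lower bounds are worst case over the strategy sets. They are therefore consistent with the $\tilde O(\sqrt n+\sqrt d)$ quantum bound of Li et al., which concerns a full ball against a simplex. For $1<q,r<\infty$ our lower bounds also hold on full balls (Remark 2).

The proof has three main ingredients.

- **Few products suffice.** In every pair of symmetric norms, a game reduces to $\operatorname{poly}(\log N/\epsilon)$ approximate products with $A$ and $A^\top$. This includes norms such as $\ell_\infty$, for which worst-case regret bounds are useless.
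- **Random patterns have the least norm.** A nearly regular pattern of large entries forces $\|A\|$ to be as large as the fluctuations of a random matrix of the same type. We find such patterns adaptively. The cost of handling each one is matched by a hard instance of its type.
- **Hidden patterns can be clipped.** Some patterns are too expensive to find classically. They cannot simply be ignored, because they may cancel patterns that were found. We show that they occupy few columns, and suppress those columns without locating them.

**Related work.** Sampling methods for $\ell_2$-$\ell_2$ games depend on the Frobenius norm or larger quantities (Carmon et al. 2020). They give no sublinear bound under $\|A\|\le1$. Quantum work after Li et al. has improved the dependence on $\epsilon$ for $\ell_1$-$\ell_1$ games (Bouland et al. 2023). Another line of work counts matrix-vector products, each of which may read all of $A$ (Kornowski and Shamir 2024; Karmarkar, O'Carroll and Sidford 2026). Sherman (2017) solves $\ell_\infty$-$\ell_1$ games in few iterations with full access to $A$.

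We borrow several ideas. Splitting vectors into levels is standard for symmetric norms (Błasiok et al. 2017). Our mirror descent combines the step sizes of Duchi, Hazan and Singer (2011) with a weighted entropy as in Bubeck et al. (2017). Fitting a vector to clipped directional means follows Lugosi and Mendelson (2021). Estimates related to Lemmas 2 and 5 are known for $\ell_p$ operator norms of random matrices (Adamczak et al. 2022; Latała and Strzelecka 2024). The use of limited independence in the lower bound follows Buhrman et al. (2008).

## 2 Preliminaries and Notations

**Notations.** Let $L=\lceil\log_2N\rceil$. We write $a\lesssim a'$ or $a=\tilde O(a')$ if $a\le CL^Ca'$ for an absolute constant $C$. We rescale so that $\phi(1)=\psi(1)=1$. This leaves $\kappa$ unchanged and gives $|A_{ij}|\le1$. Set $\psi^*(0)=0$. In the upper bounds we assume $\eta\ge1/N$, since otherwise we can read all of $A$.

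We write $A_j$ for column $j$. Absolute values, squares, roots and maxima of vectors are taken coordinatewise. The $\chi_t$ are independent uniform signs. "With high probability" means with failure probability $N^{-C}$ for a constant $C$ as large as we wish.

**Symmetric norms.** We use four standard facts, and their analogues for $Y$ and the dual norms.

- **(F1)** The norm is monotone in $|x|$. The dual norm of a $0/1$ vector with $u$ ones is $\phi^*(u)$. Both $\phi$ and $\phi^*$ are nondecreasing, so multiplying the argument by $t\ge1$ multiplies each by at most $t$.
- **(F2)** Each $x\in\mathbb B_X$ is a sum $\sum_kx^{(k)}$ over powers of two $k\le d$, where $x^{(k)}$ has at most $k$ nonzero entries and $\|x^{(k)}\|_\infty\le1/\phi(k)$. Take the entries of ranks $k,\dots,2k-1$ in absolute value.
- **(F3)** $\|x\|_X\le\max\{\phi(k)\|x\|_\infty,\|x\|_1/\phi^*(k)\}$. Indeed, $\{\|x\|_\infty\le1,\|x\|_1\le k\}$ is the convex hull of the signed indicators of $k$-sets.
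- **(F4)** $\|(\sum_tv_t^2)^{1/2}\|_X\le\sqrt2\,\mathbb E\|\sum_t\chi_tv_t\|_X$, by Khintchine's inequality in each coordinate and Jensen's inequality.

**Subroutines.** The following hold with high probability. Classically they follow from sampling and Bernstein's inequality. Quantumly they follow from amplitude estimation and amplification (Brassard et al. 2002).

- **(S1)** The sum $a$ of $K$ numbers in $[0,1]$ can be estimated within $\sqrt{aK}/M+K/M^2$, for $M\ge1$, with $\tilde O(M^2)$ classical or $\tilde O(M)$ quantum queries.
- **(S2)** If at most $a\ge1$ of $K$ items are marked, they can be listed with $K$ classical or $\tilde O(\sqrt{aK})$ quantum queries.
- **(S3)** Suppose a test accepts row $i$ with probability $p_i$, and $\sum_ip_i\ge l/4$. A row can be drawn with probability proportional to $p_i$ using $\tilde O(n/l)$ classical or $\tilde O(\sqrt{n/l})$ quantum runs of the test.

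If the hypothesis of (S3) fails, we stop at the same budget and may return nothing. In either case, row $i$ is returned with probability at most $\operatorname{poly}(N)p_i$.

**Blocks.** We view sets of matrix positions as bipartite graphs. A *block* is a nonempty edge set whose nonzero row degrees are within a factor $8L^2$ of each other, and likewise for columns. Suppose it has $e$ edges and touches the rows $I$ and the columns $J$. Its *type* is obtained by rounding $(|I|,|J|,|I||J|/e)$ down to powers of two.

**Lemma 1.** *Every edge set can be partitioned into $O(L^3)$ blocks.*

*Proof.* Group the $e$ edges by the dyadic ranges $[s,2s)$ and $[t,2t)$ containing their row and column degrees. Some group has at least $e/L^2$ edges. It touches at most $e/s$ rows and $e/t$ columns. Within this group, repeatedly delete rows of degree below $s/(4L^2)$ and columns of degree below $t/(4L^2)$. At most $e/(2L^2)$ edges are lost, so a block with at least $e/(2L^2)$ edges remains. Remove it and repeat. ∎

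**Lemma 2.** *If $\|A\|\le1$ and $|A_{ij}|\ge\tau$ on a block of type $(l,k,g)$, then $\tau\nu(l,k,g)\lesssim1$.*

*Proof.* Every row in $I$ has at least $|J|/G$ edges, for some $G$ with $g\le G\lesssim g$. Let $U$ be a uniformly random $u$-subset of $J$, where $u\le k$. The degree $D_i$ of row $i$ into $U$ has mean $a_i\ge u/G$ and second moment at most $a_i^2+a_i$. By the Paley–Zygmund inequality,
$$
\Pr[D_i>a_i/2]\ge\tfrac18\min\{1,u/G\}.
$$
So for some $U$, at least this fraction of $I$ has $D_i\ge\max\{1,u/(2G)\}$. By (F1) and (F4),
$$
\tau\,\psi^*(l\min\{1,u/g\})\max\{1,\sqrt{u/g}\}\lesssim\Big\|\Big(\sum_{j\in U}A_j^2\Big)^{1/2}\Big\|_{Y^*}\le\sqrt2\,\phi(u).
$$
Thus $\tau\nu_2\lesssim1$. Transposing gives $\tau\nu_1\lesssim1$. ∎

**Comparing types.** By definition, $1/\kappa(l,k,g)$ is the largest of the terms
$$
\begin{aligned}
&\text{(a)}\ \ \frac{\phi(k)}{\phi(uk/g)}\cdot\frac{\psi^*(u)}{\psi^*(l)}\quad(1\le u\le g),
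&&\text{(b)}\ \ \sqrt{\frac gu}\cdot\frac{\psi^*(u)}{\psi^*(l)}\quad(g\le u\le l),\\
&\text{(c)}\ \ \frac{g}{\phi^*(k)}\cdot\frac{\psi^*(ul/g)}{\psi^*(l)\phi(u)}\quad(1\le u\le g),
&&\text{(d)}\ \ \sqrt{\frac gu}\cdot\frac{\phi^*(u)}{\phi^*(k)}\quad(g\le u\le k).
\end{aligned}
$$
Terms (b) and (d) never exceed 1. Taking $u=l$ in (b) and $u=k$ in (d) gives
$$
g\kappa^2\le\min\{l,k\}. \tag{2}
$$

**Lemma 3.** *Let $(l',k',g')$ be a type with ratio $\kappa'$. Let $k\in[k',d]$ be a power of two and put $\omega=\phi(k')/\phi(k)$.*

1. *$\kappa(l',k,g')\ge\omega\kappa'$.*
2. *If $g$ is a power of two with $g'\le g\le\min\{n,g'k/k'\}$, then $\kappa(\max\{l',g\},k,g)\ge\omega\min\{1,\kappa'\}$.*

*Proof.* For part 1, term (a) grows by a factor of at most $1/\omega$. Terms (b), (c), and (d) with $u\le k'$ do not grow. For $u>k'$, term (d) equals $\sqrt{g'u}\,\phi(k)/(k\phi(u))\le\sqrt{g'/k'}/\omega$. This is the old term at $u=k'$ divided by $\omega$.

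For part 2, let $l=\max\{l',g\}$. Then $k/g\ge k'/g'$ and $l/g\le l'/g'$. Only (a) and (c) need checking.

For $u\le g'$, term (a) is at most its old value divided by $\omega$. For $u>g'$ we have $uk/g\ge k'$, so (a) is at most $1/\omega$.

The first factor of (c) is $g\phi(k)/k\le g'\phi(k)/k'$, which is its old value divided by $\omega$. The second factor does not grow for $u\le g'$. For $u>g'$ it is at most $1/\phi(g')$, its old value at $u=g'$. ∎

## 3 A Classical Algorithm for Symmetric-Norm Games

**Theorem 2.** *Every game (1) can be solved to accuracy $\tilde O(\eta)$ with $\tilde O(\eta^{-7}R_\eta)$ classical queries.*

We first reduce the game to approximate products. We then show how to locate the entries that matter for a product, and how to estimate their contribution.

### 3.1 From games to products

**Proposition 1.** *Suppose that for every $x\in\mathbb B_X$ and $y\in\mathbb B_Y$ we can estimate $Ax$ and $A^\top y$ with expected error $\tilde O(\eta)$ in the norms $Y^*$ and $X^*$. Then $O(\eta^{-5})$ estimates suffice to solve (1) to accuracy $\tilde O(\eta)$.*

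We scale each estimate into the dual unit ball, which at most doubles its error. Let $K=\lceil1/\eta\rceil$, $W=K^2$, $V=K^4$ and $T=K^5$. We describe the $x$-player; the $y$-player is symmetric.

The player keeps vectors $z^{k,+},z^{k,-}\in\mathbb R^d$ for each power of two $k\le d$. Put $\Pi z=\sum_k(z^{k,+}-z^{k,-})$ and $\hat z=\sum_k(z^{k,+}+z^{k,-})$. Let $\mathcal Z$ be the compact convex set defined by
$$
\frac{\phi^*(k)}d\le z^{k,\pm}_j\le\frac2{\phi(k)},\qquad\|z^{k,\pm}\|_1\le2\phi^*(k),\qquad\Pi z\in\mathcal X .
$$
Then $\Pi\mathcal Z=\mathcal X$: add $\phi^*(k)/d$ to each coordinate of the positive and negative parts of $x^{(k)}$ in (F2). By (F3), $\|\hat z\|_X\lesssim1$ on $\mathcal Z$. Write $\operatorname{kl}(u,z)=u\ln(u/z)-u+z$.

> **Algorithm 1: Mirror descent in a symmetric norm.** Start from any $z_1\in\mathcal Z$ and $S_0=0$. For $t=1,\dots,T$:
>
> 1. Play $x_t=\Pi z_t$. Estimate $A^\top y_t$ by $v_t$, and set $h_t=-(v_t+b)$.
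> 2. Set $S_t=(S_{t-1}^2+h_t^2)^{1/2}$ and $D_t(u,z)=\sum_{k,\pm,j}\big(V/\phi^*(k)+S_{t,j}\big)\operatorname{kl}(u_j^{k,\pm},z_j^{k,\pm})$.
> 3. Set $z_{t+1}=\arg\min_{z\in\mathcal Z}\ h_t^\top\Pi z+D_t(z,z_t)$.
>
> Return $\bar x=\frac1T\sum_tx_t$.

*Proof of Proposition 1.* Split time into windows of $W$ steps.

*The iterates in a window lie in a small box.* Comparing $z_{t+1}$ with $z_t$ in step 3 gives $D_t(z_{t+1},z_t)\le h_t^\top(x_t-x_{t+1})\le4$. Since $\operatorname{kl}(u,z)\ge(\sqrt u-\sqrt z)^2$, the Cauchy–Schwarz inequality gives
$$
\|z^{k,\pm}_{t+1}-z^{k,\pm}_t\|_1^2\le\frac{4\phi^*(k)}V\cdot8\phi^*(k)\le\Big(\frac{6\phi^*(k)}W\Big)^2 .
$$
So the maximum of $z_t^{k,\pm}$ over a window $\mathcal W$ has $\ell_1$-norm at most $8\phi^*(k)$. Its entries are at most $2/\phi(k)$. By (F3),
$$
\big\|\max_{t\in\mathcal W}\hat z_t\big\|_X\lesssim1. \tag{3}
$$

*The opponent's box controls the losses.* By (3) for the other player, $y^{\max}=\max_{t\in\mathcal W}|y_t|$ has $Y$-norm $\tilde O(1)$. Fix the realized run of the algorithm. Hoeffding's inequality gives $\mathbb E_\chi\max_i|\sum_{t\in\mathcal W}\chi_ty_{t,i}|/y_i^{\max}\lesssim\sqrt W$, with $0/0=0$. Hence $\mathbb E_\chi\|\sum_{t\in\mathcal W}\chi_ty_t\|_Y\lesssim\sqrt W$. Let $e_t=\|v_t-A^\top y_t\|_{X^*}$. By (F4) and $\|A\|\le1$,
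$$
\Big\|\Big(\sum_{t\in\mathcal W}h_t^2\Big)^{1/2}\Big\|_{X^*}\lesssim\sqrt W+\sum_{t\in\mathcal W}e_t. \tag{4}
$$

*Regret.* For $u\in\mathcal Z$, optimality in step 3 gives
$$
h_t^\top\Pi(z_t-u)\le D_t(u,z_t)-D_t(u,z_{t+1})+\big[h_t^\top\Pi(z_t-z_{t+1})-D_t(z_{t+1},z_t)\big].
$$
For scalars with $|h|\le w$,
$$
\max_{z'>0}\{h(z-z')-w\operatorname{kl}(z',z)\}=wz(e^{-h/w}-1+h/w)\le zh^2/w .
$$
Also $h_{t,j}^2\le2S_{t,j}(S_{t,j}-S_{t-1,j})$. So the bracket is at most $2(S_t-S_{t-1})^\top\hat z_t$.

On $\mathcal Z$, each coordinate satisfies $\operatorname{kl}(u,z)\le u\ln(2d)+z$. Hence $D_0(u,z_1)\lesssim V$ and $(D_t-D_{t-1})(u,z_t)\lesssim(S_t-S_{t-1})^\top(\hat u+\hat z_t)$. Summing over $t$,
$$
\sum_th_t^\top(x_t-\Pi u)\lesssim V+\sum_t(S_t-S_{t-1})^\top(\hat u+\hat z_t).
$$
Over a window, $S_t$ grows by at most $(\sum_{t\in\mathcal W}h_t^2)^{1/2}$. By (3) and (4), the regret is therefore $\tilde O(V+T/\sqrt W+\sum_te_t)$.

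Replacing $h_t$ by the exact loss changes the regret by at most $2\sum_te_t$. The duality gap of $(\bar x,\bar y)$ is the sum of the two exact regrets divided by $T$, so its expectation is $\tilde O(\eta)$. One more product estimates $f(\bar x,\bar y)$. Markov's inequality finishes the proof. ∎

### 3.2 Locating the entries that matter

The quantities $R_\eta$ and $Q_\eta$ are symmetric in the players, so we treat only $Ax$. By (F2), we may assume that $x$ is supported on a set of $k$ columns, with $k$ a power of two, and that $\|x\|_\infty\le1/\phi(k)$. Let $Z_{ij}=A_{ij}x_j$ on these columns. We need the row sums of $Z$.

Call an edge set *negligible* if the vector of row sums of $|Z|$ over it has $Y^*$-norm $\tilde O(\eta)$. The entries with $|A_{ij}|\le N^{-4}$ are negligible. The others split into $O(L)$ graphs $E_\tau$, with $\tau<|A_{ij}|\le2\tau$ on $E_\tau$. In $E_\tau$, a set of $l$ rows of degree $s$ contributes at most twice
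$$
\mu(l,s):=\tau s\,\psi^*(l)/\phi(k).
$$
For a block of $E_\tau$ of type $(l,k',g)$, put $\omega=\phi(k')/\phi(k)$. Lemma 2 and part 1 of Lemma 3 give
$$
\mu(l,k'/g)=\omega\tau\sigma(l,k',g)\lesssim\omega\kappa(l,k',g)\le\kappa(l,k,g). \tag{5}
$$

**Lemma 4 (Peeling).** *Fix $\tau$ and $s_0\in[1,k]$. There is a procedure that removes $\tilde O(1)$ pieces from $E_\tau$. Each piece consists of the edges still present in an explicit rectangle $I\times J$. With high probability:*

1. *Each piece comes with a number $s$ and a type $(l,k,g)$ with $\kappa\ge\eta$, such that $|I|\lesssim l$, $|J|\lesssim gs$ and $\mu(l,s)\lesssim\kappa$. Each row has at most $64s$ edges in the piece.*
2. *The remaining edges in rows of remaining degree at least $s_0$ are negligible.*

*The procedure uses $\tilde O(R_\eta+nk/s_0)$ classical queries, or $\tilde O(Q_\eta)$ quantum queries.*

The proof is in Appendix A.

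### 3.3 Estimating a product

*Proof of Theorem 2.* By Proposition 1, it suffices to estimate $Ax$ with expected error $\tilde O(\eta)$ using $\tilde O(R_\eta/\eta^2)$ queries.

Let $g_0$ be twice the largest $g$ in a type with $\kappa\ge\eta$, so that $Ng_0\le2R_\eta$. If $g_0>\min\{n,k\}$, read all $nk\le Ng_0$ relevant entries. Otherwise apply Lemma 4 to each $E_\tau$ with $s_0=k/g_0$. Let $C$ equal $Z$ on the pieces and zero elsewhere.

*Step 1: what was missed lies in few columns.* For each $\tau$, apply Lemma 1 to the remaining edges in rows of remaining degree below $s_0$. Consider one block, of type $(l',k',g')$ and ratio $\kappa'$, and put $\omega=\phi(k')/\phi(k)$. Its average row degree is below $s_0$, so $k'/g'<2s_0$. Both sides are powers of two. Hence $k'/g'\le s_0$, that is, $g_0\le g'k/k'$.

Suppose that $\omega\ge\eta$ and $\omega\kappa'\ge\eta$. Apply part 1 of Lemma 3 if $g'\ge g_0$, and part 2 with $g=g_0$ otherwise. We obtain a type with $\kappa\ge\eta$ and $g\ge g_0$, contradicting the definition of $g_0$. So every block with $\omega\ge\eta$ has $\omega\kappa'<\eta$, and is negligible by (5).

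Let $k_0$ be the largest positive integer with $\phi(k_0)<\eta\phi(k)$, or $0$ if there is none. The blocks with $\omega<\eta$ together occupy a set $J^*$ of $\tilde O(k_0)$ columns. Outside $J^*$, the support of $Z-C$ is negligible. The algorithm does not know $J^*$.

*Step 2: clipping suppresses these columns.* Let $\operatorname{clip}$ be truncation to $[-\eta/k_0,\eta/k_0]$, or the identity if $k_0=0$. Fix $y\in\mathbb B_Y$ and suppose $k_0\ge1$. For any set $U$ of at most $k_0$ columns, changing the signs of $x$ on $U$ shows that
$$
\sum_{j\in U}|y^\top Z_j|\le\phi(k_0)/\phi(k)<\eta .
$$
So fewer than $k_0$ of the numbers $y^\top Z_j$ are clipped, and clipping changes their sum by less than $\eta$. Replacing $Z_j$ by $C_j$ inside the clip costs at most $2|J^*|\eta/k_0$ on $J^*$, and $\tilde O(\eta)$ elsewhere. If $k_0=0$, only the last error occurs. In both cases,
$$
\sup_{y\in\mathbb B_Y}\Big|\sum_j\operatorname{clip}(y^\top C_j)-y^\top Ax\Big|\lesssim\eta. \tag{6}
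$$

*Step 3: sampling.* Output zero on the rows that lie in no rectangle. By (6), this has error $\tilde O(\eta)$.

Index the pieces by $a$, and put $m_a=g_a\kappa_a^2/\eta^2\ge1$. Assign each remaining row to a piece with the largest $m_a$ among those whose $I_a$ contains it. This gives $\tilde O(1)$ groups $G_a\subseteq I_a$, which we treat separately. For the group $G_a$, set
$$
\pi_j=\min\Big\{1,\sum_{a':\ m_{a'}\le m_a,\ j\in J_{a'}}\frac{m_{a'}}{|J_{a'}|}\Big\}.
$$
Every piece meeting $G_a$ has $m_{a'}\le m_a$. In particular, columns with $\pi_j=0$ have $C_j=0$ on $G_a$, and we omit them.

Draw independent $\xi_j\sim\operatorname{Bernoulli}(\pi_j)$, and read the selected columns on $G_a$. With high probability this takes $\tilde O(l_am_a)=\tilde O(R_\eta/\eta^2)$ queries, and otherwise we abort. For $y\in\mathbb B_Y$ supported on $G_a$, we can now evaluate
$$
F(y)=\sum_j\frac{\xi_j}{\pi_j}\operatorname{clip}(y^\top C_j).
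$$
Output a vector $v$ supported on $G_a$ that minimizes $\sup_y|y^\top v-F(y)|$. The restriction of $Ax$ to $G_a$ is a candidate. So the error of $v$ is at most $2\sup_y|F(y)-y^\top Ax|$, and by (6) it remains to bound the deviation of $F$ from its mean.

Symmetrization and the contraction principle for 1-Lipschitz maps fixing $0$ each cost a factor 2 (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). They give
$$
\mathbb E\sup_y|F(y)-\mathbb EF(y)|\le4\,\mathbb E\Big\|\sum_{j:\,\pi_j<1}\chi_j\frac{\xi_j}{\pi_j}C_j\big|_{G_a}\Big\|_{Y^*}. \tag{7}
$$
Split $C$ into its pieces, and consider one that meets $G_a$, with parameters $\tau,s,l,g,\kappa$. On its columns with $\pi_j<1$ we have $1/\pi_j\lesssim s\eta^2/\kappa^2$. Moreover, $\mu(l,s)\lesssim\kappa$ says that $\tau s/\phi(k)\lesssim\kappa/\psi^*(l)$. In any row, each summand of (7) from this piece therefore has size
$$
\lesssim\frac{\tau}{\phi(k)}\cdot\frac{s\eta^2}{\kappa^2}\lesssim\frac{\eta}{\psi^*(l)},
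$$
using $\kappa\ge\eta$. The total variance in the row is
$$
\lesssim s\cdot\frac{\tau^2}{\phi(k)^2}\cdot\frac{s\eta^2}{\kappa^2}\lesssim\frac{\eta^2}{\psi^*(l)^2}.
$$
By Bernstein's inequality, the largest absolute row sum has expectation $\tilde O(\eta/\psi^*(l))$. The piece has $\tilde O(l)$ rows, so it contributes $\tilde O(\eta)$ to (7).

Summing over pieces and groups gives expected error $\tilde O(\eta)$. The failure events add at most $1/N\le\eta$, because the final estimate is scaled into the unit ball. ∎

**Remark 1 (Running time).** Given the values of $\kappa$, only two steps take time that is not nearly linear in the query bound. These are the convex programs in Algorithm 1 and the fit of $v$. We do not claim that the fit is efficient for general norms.

For $\ell_q$-$\ell_r$ games with $1/q+1/r>1$, the fit is unnecessary. Term (a) is then largest at $u=1$, so part 2 of Lemma 3 holds with the stronger bound $\min\{1,\omega\kappa'\}$. All blocks in Step 1 are then negligible, and $v=\sum_j\xi_jC_j/\pi_j$ on $G_a$ suffices.

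## 4 A Quantum Algorithm for Symmetric-Norm Games

The quantum cost in Lemma 4 does not depend on $s_0$. A quantum algorithm can therefore find every pattern that matters, and it needs no clipping.

**Theorem 3.** *Every game (1) can be solved to accuracy $\tilde O(\eta)$ with $\tilde O(\eta^{-6}Q_\eta)$ quantum queries. The output is classical.*

*Proof.* Apply Lemma 4 to each $E_\tau$ with $s_0=1$. Everything outside the pieces is negligible.

For each piece and each row of $I$, apply (S1) separately to the positive and negative entries of $Z$ in that row of the piece. Use $M=\sqrt g\,\kappa/\eta\ge\sqrt g$. The row has $\tilde O(gs)$ positions, at most $64s$ of which are nonzero, each of size at most $2\tau/\phi(k)$. So the error is
$$
\lesssim\frac{\tau s}{\phi(k)}\Big(\frac{\sqrt g}M+\frac g{M^2}\Big)\lesssim\frac{\mu(l,s)}{\psi^*(l)}\cdot\frac\eta\kappa\lesssim\frac\eta{\psi^*(l)} .
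$$
The piece thus contributes error $\tilde O(\eta)$ in $Y^*$. It costs $\tilde O(l\kappa\sqrt g/\eta)=\tilde O(Q_\eta/\eta)$ queries. Now apply Proposition 1. ∎

Define $m_\eta=\max_{\kappa\ge\eta}g(1+\kappa)^2$. From the definitions and (2),
$$
R_\eta\le Nm_\eta,\qquad Q_\eta\le N\sqrt{m_\eta},\qquad m_\eta\le4\min\{n,d\}. \tag{8}
$$

**Corollary 1.** *In every pair of symmetric norms, $\tilde O(\epsilon^{-6}\sqrt{nd(n+d)})$ quantum queries suffice for accuracy $\epsilon$.*

## 5 Applications

We say that a pair of norms has *cost $m$* if both of the following hold.

- For every $\epsilon$, the game can be solved with $Nm\operatorname{poly}(L/\epsilon)$ classical or $N\sqrt m\operatorname{poly}(L/\epsilon)$ quantum queries.
- For $\epsilon\le1/\Lambda$, it requires $\Omega(Nm)$ classical and $\Omega(N\sqrt m)$ quantum queries.

By (8) and Theorems 2–4, two checks suffice. One is that $m_\eta=O(m\eta^{-O(1)})$. The other is that some type with $l=\Theta(n)$, $k=\Theta(d)$ and $\kappa\ge1$ has $g\kappa^2=\Omega(m)$.

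### 5.1 $\ell_q$-$\ell_r$ games

These include the regression problems $\min_{\|x\|_q\le1}\|Ax-c\|_p$, where $1/p+1/r=1$. Constants in this subsection may depend on $q$ and $r$.

**Corollary 2.** *Fix $1\le r\le q\le\infty$, and let $X=\ell_q$ and $Y=\ell_r$. Put $\alpha=n^{1-1/r}$ and $\beta=d^{1-1/q}$. The cost is*
$$
m=\begin{cases}
\min\{n,d\}&\text{if }1/q+1/r\le1,\\
\min\{\alpha^2,\beta^2\}&\text{if }1/q+1/r>1\text{ and }q\le2,\\
\min\{\alpha^q,\ \alpha^{2-2\theta}\beta^{2\theta},\ d\}&\text{if }1/q+1/r>1\text{ and }q>2,
\end{cases}
$$
*where $\theta=\frac{1/2-1/q}{1/r-1/q}$. For $n=d$ this is $n^\gamma$ with $\gamma=\min\{1,\max\{2,q\}(1-1/r)\}$, read as $1$ when $q=\infty$.*

*Proof.* The terms (a)–(d) are powers of $u$, so their maxima occur at endpoints. This gives
$$
\kappa=\min\Big\{\frac{l^{1-1/r}}{g^{1/q}},\ \frac{k^{1-1/q}}{g^{1/r}},\ \sqrt{\frac lg},\ \sqrt{\frac kg},\ \Big(\frac lg\Big)^{1-1/r},\ \Big(\frac kg\Big)^{1-1/q}\Big\}.
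$$
This is nondecreasing in $l$ and $k$. Losing a constant factor, we assume that $n$ and $d$ are powers of two, and take $l=n$ and $k=d$.

If $1/q+1/r\le1$, then $g=\min\{n,d\}$ has $\kappa\ge1$. This matches (8).

Now let $1/q+1/r>1$. The last two terms are redundant, so
$$
g\kappa^2=H(g):=\min\{\alpha^2g^{1-2/q},\ \beta^2g^{1-2/r},\ n,\ d\}.
$$
We have $\kappa\ge1$ at $g=1$, and dividing $g$ by $t$ multiplies $\kappa$ by at least $t^{1/\max\{2,q\}}$. So a type with $\kappa\ge\eta$ can be turned into one with $\kappa\ge1$, at a loss of $O(\eta^{-O(1)})$ in $g(1+\kappa)^2$. It remains to maximize $H(g)$ subject to $H(g)\ge g\ge1$. We may let $g$ be real, since rounding down to a power of two loses at most a factor 2.

If $q\le2$, then $H$ is nonincreasing and $H(1)=\min\{\alpha^2,\beta^2\}$.

Let $q>2$, so that $r<2$. The constraint forces $g\le\alpha^q$, and hence $H(g)\le\alpha^q$. The geometric mean of the first two terms of $H$, with weights $1-\theta$ and $\theta$, equals $\alpha^{2-2\theta}\beta^{2\theta}$ for every $g$. Thus $H(g)\le m$.

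For the converse, note that $n\ge\alpha^q\ge m$ and $\beta^2\ge d\ge m$. If $m\le\alpha^2$, take $g=1$. Otherwise choose $g$ with $\alpha^2g^{1-2/q}=m$. Then $g\le m$, because $m\le\alpha^q$. The second term of $H$ is at least $m$, because the geometric mean is. So $H(g)=m\ge g$.

Finally, let $n=d$ in the third case. The middle term has exponent $3-2/q-2/r$. This exponent and $1$ are both at least $q(1-1/r)$, so $m=\alpha^q$. ∎

Taking $r=1$ gives a nearly linear query bound for every finite $q$, as asked by Li et al. (2021). No such bound exists for $q=\infty$.

### 5.2 Margin problems

Hard-margin classification has $Y=\ell_1$, so $\psi^*=1$. For any symmetric $X$, the largest term is (a) at $u=1$, and $\kappa=\phi(k/g)/\phi(k)\le1$. This gives the following.

**Corollary 3.** *If $Y=\ell_1$, then $R_\eta=\Theta(NG_\eta)$, where $G_\eta$ is the largest $g$ in a type with $\phi(k/g)\ge\eta\phi(k)$.*

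Thus the only obstacle to a nearly linear query bound is a long range on which $\phi$ is almost constant.

Soft-margin classification maximizes the average of the $K$ smallest margins. For data points $a_1,\dots,a_n$, let row $i$ of $A$ be $a_i/K$, and take $\mathcal Y=\{y\in[0,1]^n:\sum_iy_i=K\}$. The natural norm is $\|y\|_Y=\max\{\|y\|_\infty,\|y\|_1/K\}$. The promise then says that in every unit direction $x$, the $K$ largest values of $|a_i^\top x|$ average at most 1. Individual points may have large norm.

**Corollary 4.** *For $X=\ell_2$ and this $Y$, with $K\le n$ a power of two, the cost is $\min\{K,d\}$.*

*Proof.* Here $\psi^*(u)=\min\{u,K\}$. If $l\ge K$, taking $u=K$ in (a) or (b) gives $g\kappa^2\le K$. Together with (2), every type has $g\kappa^2\le\min\{K,d\}$. So $m_\eta\le4\eta^{-2}\min\{K,d\}$. For $g=1$ and maximal $l$ and $k$, direct evaluation gives $\kappa^2=\min\{K,k\}$. ∎

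## 6 Classical and Quantum Lower Bounds

**Theorem 4.** *There is $\Lambda=\operatorname{polylog}N$ such that the following holds for every type with $\kappa\ge\eta$. Solving (1) to accuracy $\eta/\Lambda$ requires, in the worst case,*
$$
\Omega\big(Ng+(l+k)g\kappa^2\big)\ \text{classical queries},\qquad
\Omega\big(\sqrt{(nl+dk)g}+(l+k)\kappa\sqrt g\big)\ \text{quantum queries}.
$$
*This holds with $b=0$ and $c=0$, and even if only the value or only the strategies are requested.*

The proof is in Appendix B. Since $nl+dk\ge\min\{n,d\}(l+k)$, Theorems 2–4 imply Theorem 1.

## 7 Conclusions

In symmetric norms, the number of entries needed to solve a matrix game is governed by the signal-to-noise ratios of sparse random matrices. For square $\ell_q$-$\ell_r$ games, every classical exponent between 1 and 2 occurs. The quantum exponent never exceeds $3/2$. Three questions remain.

- Can the factor $\sqrt{N/\min\{n,d\}}$ between the quantum bounds be removed for general norms?
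- What is the optimal dependence on $\epsilon$?
- Can the fit in Section 3.3 be replaced by an efficient procedure for all symmetric norms?

## Appendix A. The Peeling Procedure: Proof Details

We prove Lemma 4. Degrees refer to the current graph, which is $E_\tau$ minus the rectangles chosen so far. Membership of an edge can be tested with $O(1)$ queries.

Let $P=\operatorname{polylog}N$ be sufficiently large, and let $\zeta=2^{1/(3L)}$. The *grid* consists of the integer powers of $\zeta$ in $[s_0/2,k]$. A *guess* is a grid point $s$ together with a type $(l,k,g)$ satisfying
$$
\kappa\ge\eta,\qquad gs\le Pk,\qquad\mu(l,s)\le P\kappa. \tag{9}
$$
There are $\tilde O(1)$ guesses, and they do not depend on $A$. If there are none, the procedure does nothing.

> **Algorithm 2: One round of peeling.** Choose a uniformly random guess.
>
> 1. Use a test that accepts rows of degree in $[s,32s]$ and rejects rows of degree outside $[s/\zeta,64s]$. Draw $Pg$ rows independently by (S3). List their edges by (S2), and let $J$ be the set of columns met.
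> 2. Use a test that accepts rows whose degree into $J$ is in $[s/\zeta,32s]$, and rejects those for which it is outside $[s/\zeta^2,64s]$. Draw $Pl$ rows independently by (S3), and let $I$ be the set obtained.
> 3. Remove the current edges of $I\times J$ as a piece.

Part 1 of the lemma follows from (9) and the two tests.

**Cost.** The tests are implemented by (S1), since $\zeta-1=\Omega(1/L)$. Classically they cost $\tilde O(k/s)$ and $\tilde O(g)$ queries. Quantumly they cost the square roots of these. Using $g\le l$, $s\ge s_0/2\ge1/2$ and $gs\le Pk$, one round has the following costs up to logarithms.

| Operation | Classical | Quantum |
|---|---|---|
| Draws in step 1 | $g\cdot\frac nl\cdot\frac ks\lesssim\frac{nk}{s_0}$ | $g\sqrt{\frac{nk}{ls}}\lesssim\sqrt{nkg}$ |
| Listing | $gk$ | $g\sqrt{ks}\lesssim k\sqrt g$ |
| Draws in step 2 | $l\cdot\frac nl\cdot g=ng$ | $l\sqrt{ng/l}=\sqrt{nlg}$ |

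All are within the stated bounds. It remains to show that $\tilde O(1)$ rounds achieve part 2.

**Choosing a threshold.** Let $\rho(s)$ be the number of rows of degree at least $s$. If $\mu(\rho(s),s)\le P\eta$ for all $s\ge s_0$, summing over dyadic ranges of degrees proves part 2. Later rounds preserve this condition.

Otherwise, let $s^*\in[s_0,k]$ maximize $\mu(\rho(s),s)$, so that the maximum exceeds $P\eta$. Maximality gives $\psi^*(\rho(16s^*))\le\psi^*(\rho(s^*))/16$. By (F1), $\rho(16s^*)\le\rho(s^*)/16$.

Some grid point $s\in[s^*/2,s^*]$ has $\rho(s/\zeta^2)\le2\rho(s)$. If not, $\rho$ would double $L$ times in a row from a positive value, and exceed $n$. Fix this $s$, and let $F$ be the set of rows with degree in $[s,32s]$. Then
$$
|F|\ge\rho(s)-\rho(16s^*)\ge\tfrac{15}{16}\rho(s),\qquad\rho(s/\zeta^2)\le3|F|. \tag{10}
$$

**Choosing a type.** In this paragraph and the next, the factors hidden by $\gtrsim$ do not depend on $P$. Partition the edges at $F$ into $B=O(L^3)$ blocks. Call a block *small* if it has fewer than $(1-1/\zeta)s|F|/(2B)$ edges, and *large* otherwise. There are at least $s|F|$ edges, so some block is large.

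A large block has $\gtrsim s|F|$ edges and row degrees at most $32s$. If its type is $(l',k',g')$, it follows that
$$
|F|\lesssim l'\le|F|,\qquad s\lesssim k'/g'\lesssim s,
$$
and each of its columns has $\gtrsim|F|/g'$ neighbors in $F$. Choose a large block with the greatest $g'$, and call its type $(l,k',g)$. By (5),
$$
\kappa(l,k,g)\gtrsim\mu(l,s)\gtrsim\mu(\rho(s^*),s^*)>P\eta .
$$
Also $gs\lesssim k'\le k$. For $P$ large enough, $s$ and $(l,k,g)$ therefore satisfy (9).

**Progress.** Suppose the round uses this guess. The first test accepts all of $F$, and $|F|\ge l$. By (10), each draw returns any given row of $F$ with probability at least $1/(4|F|)$. So each draw meets a given column of a large block with probability $\gtrsim1/g$. For $P$ large enough, $J$ contains all columns of all large blocks with high probability.

By Markov's inequality, at least half the rows of $F$ have at most $(1-1/\zeta)s$ edges in small blocks. These rows have degree at least $s/\zeta$ into $J$, so the second test accepts them. By (10) again, each draw in step 2 returns any given one of them with probability at least $1/(4|F|)$. Since $l\gtrsim|F|$, all of them enter $I$ with high probability. After the removal, their degrees are below $s$. Thus $\rho(s)$ falls to at most $17/32$ of its previous value.

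For each grid point $s$, the count $\rho(s)$ never increases, and it can fall in this way only $O(L)$ times. Until the stopping condition holds, each round picks a suitable guess with probability $1/\operatorname{polylog}N$. Hence $\tilde O(1)$ rounds suffice with high probability. ∎

## Appendix B. Classical and Quantum Lower Bounds: Proof Details

We first bound the norm of a sparse random matrix, padded with zeros to size $n\times d$.

**Lemma 5.** *Let $(l,k,g)$ be a type. Let $B\in\{0,1\}^{l\times k}$ have independent rows, each uniform among the vectors of a prescribed weight at most $k/g$. With high probability, $\|B-\mathbb EB\|\lesssim\nu$.*

*Proof.* For $|I|=u$ and $|J|=v$, let $\Delta(I,J)$ be the absolute value of the sum of $B-\mathbb EB$ over $I\times J$. Apply (F2) on both sides, and write sign vectors as differences of indicators. This shows that it suffices to prove $\Delta(I,J)\lesssim\nu\psi(u)\phi(v)$ for all $I$ and $J$.

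The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding 1963, Theorem 4). So Bernstein's inequality applies with variance $uv/g$. A union bound over the at most $N^{u+v}$ rectangles of each size gives
$$
\Delta(I,J)\lesssim\sqrt{uv(u+v)/g}+u+v .
$$
Suppose $u\le v$. If $u\ge g$, then $\Delta\lesssim v\sqrt{u/g}$, so
$$
\Delta/\phi(v)\lesssim\phi^*(k)\sqrt{u/g}\le\nu_1\psi(u).
$$
If $u<g$, the row weights also give $\Delta\le uk/g$. Hence $\Delta\lesssim\min\{v,uk/g\}$, and
$$
\Delta/\phi(v)\lesssim\phi^*(uk/g)\le\nu_1\psi(u).
$$
With high probability all column sums are $\tilde O(l/g)$. The case $v<u$ is then the same, with $\nu_2$ in place of $\nu_1$. ∎

Write $\mathsf R$ and $\mathsf Q$ for bounded-error randomized and quantum query complexity. We use two composition theorems for partial Boolean functions $\Phi$ and $\Gamma$.

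- $\mathsf Q(\Phi\circ\Gamma)=\Omega(\mathsf Q(\Phi)\mathsf Q(\Gamma))$ (Kimmel 2012, Lemmas 2 and 6).
- If $\Phi$ has $l$ inputs and $\mathsf R(\Phi)=\Theta(l)$, then $\mathsf R(\Phi\circ\Gamma)=\Omega(l\,\mathsf R(\Gamma))$ (Chakraborty et al. 2023, Theorem 2.1).

*Proof of Theorem 4.*

**The outer function.** For a code $\mathcal C\subseteq\{\pm1\}^l$, let $\Phi(w)=1$ if $w\in\mathcal C$, and $\Phi(w)=0$ if $w$ is at distance at least $l/20$ from $\mathcal C$. For $l\le16$, take a single codeword.

For $l\ge32$, the Gilbert–Varshamov bound gives a linear code of dimension $l/2$ whose dual distance exceeds $l/10$. A polynomial of degree at most $l/10$ has the same mean on this code as on the whole cube. A uniform word is within distance $l/20$ of the code with probability at most $2^{-0.21l}<0.01$. The acceptance probability of a $T$-query quantum algorithm is a polynomial of degree at most $2T$ (Beals et al. 2001). Hence $\mathsf Q(\Phi)$ and $\mathsf R(\Phi)$ are $\Theta(l)$.

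**The form of the instances.** We use two inner functions $\Gamma$. Given an input to $\Phi\circ\Gamma$, let $w\in\{\pm1\}^l$ be the inner values. In each case we build a random matrix $A$ on the first $k$ columns, with $l$ disjoint groups of rows. Let $x_0$ be the indicator of these columns divided by $\phi(k)$. The matrix will have three properties.

1. A query to $A$ costs $O(1)$ input queries.
2. With probability at least $0.99$, $\|A\|\le1$.
3. In group $i$, the vector $Ax_0$ has exactly one nonzero entry. It equals $w_i\lambda/\psi^*(l)$, for a known $\lambda\gtrsim\eta$.

**Search instances.** Let $h=\lfloor n/l\rfloor$. The input of $\Gamma$ is an $h\times g$ array over $\{0,\pm1\}$, encoded with two bits per symbol. It has exactly one nonzero symbol, and $\Gamma$ returns its sign. This is unstructured search, so $\mathsf R(\Gamma)=\Omega(hg)$ and $\mathsf Q(\Gamma)=\Omega(\sqrt{hg})$ (Bennett et al. 1997).

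To form group $i$, repeat each column of the $i$th array $k/g$ times. Then permute the columns at random, independently for each group. Apart from zero rows and row signs, the result is the matrix of Lemma 5 with row weights $k/g$. Its norm is $\tilde O(\nu+\sigma)=\tilde O(\sigma/\eta)$, and its product with $x_0$ has norm $\sigma$. Dividing by this norm bound gives properties 1–3.

By composition, $\Phi\circ\Gamma$ needs $\Omega(ng)$ classical and $\Omega(\sqrt{nlg})$ quantum queries.

**Counting instances.** If $\kappa<8$, the search bounds already dominate $lg\kappa^2$ and $l\kappa\sqrt g$. So let $\kappa\ge8$. Put $s=k/(2g)$, and let $\delta\in[1/\kappa,2/\kappa)$ be a power of $1/2$. By (2), $s\ge\kappa^2/2$. Hence $\delta^2s\ge1/2$ and $\delta s$ is an integer.

Now $\Gamma$ distinguishes $k$-bit strings of weight $(1+\delta)s$ from those of weight $(1-\delta)s$. The bound of Nayak and Wu (1999) for this problem is
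$$
\mathsf Q(\Gamma)=\Omega\big(\sqrt{ks}/(\delta s)\big)=\Omega(\kappa\sqrt g).
$$
Classically, on a randomly permuted string the queries are draws without replacement. Consider $c_0k/(\delta^2s)\le2c_0k$ draws, for a small constant $c_0$. They reveal $s/4$ ones with probability $O(c_0)$. Until that happens, each draw adds $O(\delta^2s/k)$ to the relative entropy between the two cases. Thus $\mathsf R(\Gamma)=\Omega(k/(\delta^2s))=\Omega(g\kappa^2)$.

Let row $i$ of $B$ be an independent random permutation of the $i$th input string. Let $B'$ have independent random rows of weight $s$. Each group is a single row. By Lemma 5,
$$
\|B-B'\|\lesssim\nu+\delta\sigma\lesssim\nu .
$$
Row $i$ of $B-B'$ sums to $w_i\delta s$, so $(B-B')x_0$ has norm $\delta\sigma/2\ge\nu/2$. Scaling again gives properties 1–3.

By composition, $\Phi\circ\Gamma$ needs $\Omega(lg\kappa^2)$ classical and $\Omega(l\kappa\sqrt g)$ quantum queries.

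**From the game to $\Phi$.** Choose $\Lambda$ so that $\epsilon=\eta/\Lambda\le\lambda/200$, and let $\mathcal X=\{x_0\}$. For $\mathcal D\subseteq\{\pm1\}^l$, consider the vectors with exactly one nonzero entry in each group $i$, equal to $-w'_i/\psi(l)$, for some $w'\in\mathcal D$, and zeros outside the groups. Let $\mathcal Y_{\mathcal D}\subseteq\mathbb B_Y$ be their convex hull.

On $\mathcal Y_{\mathcal C}$, the value of the game is $-\lambda$ if $\Phi(w)=1$. It is at least $-19\lambda/20$ if $\Phi(w)=0$. So an estimate of the value determines $\Phi(w)$.

For strategies, take $\mathcal D=\{\pm1\}^l$. Let $t_i\le1$ be $-w_i\psi(l)$ times the entry of $\bar y$ at the row of group $i$ where $Ax_0$ is nonzero. The duality gap is $\frac\lambda l\sum_i(1-t_i)$. So at most $l/100$ groups have $t_i\le1/2$. In every other group, the entries of $\bar y$ sum to a number of sign $-w_i$, because their absolute values sum to at most $1/\psi(l)$. This recovers $w$ within distance $l/100$, which determines $\Phi(w)$.

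In both cases a solver computes $\Phi\circ\Gamma$ with probability at least $0.65$, which a constant number of repetitions amplifies. Exchanging the players gives the remaining terms $dg$, $kg\kappa^2$, $\sqrt{dkg}$ and $k\kappa\sqrt g$. ∎

**Remark 2 (Full balls).** For fixed $1<q,r<\infty$, the lower bounds of Corollary 2 also hold with $\mathcal X=\mathbb B_X$ and $\mathcal Y=\mathbb B_Y$. The accuracy is inverse polylogarithmic, with an exponent depending on $q$ and $r$.

The types used there have $l>n/2$, so each group is one row. Take $\eta=1$ and the payoff $t\,y^\top Ax+b^\top x$, where $\|b\|_{X^*}=b^\top x_0=1$. A pair with gap at most $t^2$, for $t\le1$, has $b^\top\bar x\ge1-3t$. Uniform convexity of $\ell_q$ gives $\|\bar x-x_0\|_q=O(t^{1/\max\{2,q\}})$. Hence
$$
\bar y^\top Ax_0\le-\lambda+O(t^{1/\max\{2,q\}}).
$$
Choose $t=1/\operatorname{polylog}N$ small enough. Uniform convexity of $\ell_r$ then gives $\|\bar y+w/l^{1/r}\|_r^r\le1/100$, where $w$ is padded with zeros. So the signs of $\bar y$ recover $w$ within distance $l/100$, as before.
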